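\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\I{{\mathbb I}}

\title{Instability of a decentralised medium access algorithm\\ on a long line below the parking constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ queues on a line, served by the discrete-time standard CSMA algorithm: in every slot the non-empty nodes are examined in random order, and each transmits unless a neighbour already does. Arrivals are i.i.d.\ with mean $\lambda$. Shneer and Stolyar proved stability for $\lambda<2/5$ and left the exact condition open. The natural candidate for a long line is the {\em parking constant} $c=(1-e^{-2})/2\approx0.4323$, which is the saturated throughput of a node far from both ends. We prove that this value cannot be reached. There is an $\varepsilon>0$ such that every sufficiently long line with Bernoulli or Poisson arrivals of rate $\lambda\ge c-\varepsilon$ has no stationary distribution. The same holds for every arrival law satisfying an explicit bound on burstiness. The constant $\varepsilon$ is not explicit, but it does not depend on $N$. We also raise the sufficient condition to $\lambda<5/12$ for all arrival laws, and show that $5/12$ is sharp for four nodes if arrivals at different nodes may be dependent.
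\end{abstract}

\section{Introduction}

In a wireless network using CSMA (Carrier Sense Multiple Access), a node waits for a random time and then transmits, provided that it hears no neighbour doing so. In the {\em standard} version of the algorithm, empty nodes stay out of this competition and all other nodes enter it on equal terms. The basic question is which arrival rates such a network can sustain.

For a saturated network, where no queue ever empties, throughputs can often be computed. In the slotted model on a line or a circle, each slot is a copy of the discrete parking problem \cite{Flory,Page}. The throughput per node tends to the parking constant
$$
c=\tfrac12(1-e^{-2})=0.43233\ldots
$$
as the network grows, and the throughputs of individual nodes are also known \cite{SV}.

Unsaturated networks are much less understood \cite{Cecchi,Ven}. A node that empties helps its neighbours and thereby harms their other neighbours, so the queue process is not monotone. Shneer and Stolyar \cite{SS} proved that both the circle and the line with $N\ge4$ nodes are stable when the arrival rate $\lambda$ per node is below $2/5$. For the circle they noted instability above the saturated throughput, and conjectured stability below it. For the line they posed the exact condition as an open problem, without a conjecture.

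We know of no earlier upper bound for the line other than the trivial $1/2$. Saturating all nodes does not give one: the second node then has throughput close to $e^{-1}$, which is less than $2/5$. It is natural to guess that the ends of a long line can be ignored, so that its threshold tends to $c$. A saturated line has average throughput at least $c$, and it is stable for all $\lambda<c$ if the queues are reshuffled in every slot \cite{SS}. For the related algorithm of \cite{SS2}, in which packets rather than nodes compete, the critical rate found in \cite{PS} is higher for a line than for a circle.

Our {\bf main result} is that the guess is false. For Bernoulli and Poisson arrivals, and for all laws satisfying condition \eqref{A} below, every sufficiently long line is unstable for $\lambda\ge c-\varepsilon$, where $\varepsilon>0$ is an absolute constant. Thus the end of a line costs a fixed amount of capacity, however long the line is.

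The proof does not identify an overloaded node. A failure of the result would give a limiting occupancy distribution on a half-line in which all nodes have the same throughput $\lambda\ge c$. We show that empty nodes lose throughput on average, even when throughput is summed with exponentially growing weights. This forces the probability that node $j$ is empty to decay faster than any exponential, and then to vanish for $j\ge3$. But two nodes alone cannot cancel the boundary oscillations of the parking process. The main difficulty is that alternating empty and occupied nodes give throughput $1/2>c$. We limit the frequency of this pattern by using the independence of the arrivals.

In the opposite direction, we give a short proof of stability for $\lambda<5/12$, for every $N$ and every arrival law. It is the quadratic Lyapunov argument which gives $3/8$ in \cite{SS}, with different coefficients. An example shows that no bound valid for all $N$ can do better without using the independence of arrivals at different nodes.

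Section~\ref{sec:model} defines the model. Section~\ref{sec:results} contains auxiliary formulas, the bound $5/12$ and the statement of the main result, which is proved in Section~\ref{sec:proof}. Open questions are discussed in Section~\ref{sec:concl}, and some one-variable inequalities are verified in the Appendix.

\section{Model and notation}\label{sec:model}

We use the line model of \cite{SS}. The nodes are $1,\ldots,N$, with $N\ge2$, and $i$ and $i+1$ are neighbours. Let $Q_i(n)$ be the queue length at node $i$ at the start of slot $n$. In every slot the nodes are examined in a new, uniformly random order. An examined node transmits one packet if it is non-empty and no neighbour has started transmitting. Let $d_i(n)\in\{0,1\}$ indicate a transmission. Arrivals come after transmissions, so that
$$
Q_i(n+1)=Q_i(n)-d_i(n)+\xi_i(n).
$$
Unless stated otherwise, the $\xi_i(n)$ are independent copies of a non-negative integer random variable $\xi$ with finite mean $\lambda$. The system is {\em stable} if the Markov chain $Q$ is positive recurrent, and {\em unstable} if it has no stationary distribution.

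The {\em occupancy state} $s$ is given by $s_i=\I\{Q_i>0\}$. We put $s_i=d_i=0$ for $i=0$ and $i>N$, and write
$$
\mu_i(s)=\P(d_i=1\mid s),\qquad h_i(s)=\P(d_i=d_{i+1}=0\mid s)=1-\mu_i(s)-\mu_{i+1}(s).
$$
For $k\ge0$ let
$$
e_k(u)=\sum_{i=0}^k\frac{(-u)^i}{i!},\qquad E_k=e_k(1),\qquad \Delta_k=E_k-e^{-1},
$$
and let $E_\infty=e^{-1}$. The numbers $E_0,\ldots,E_5$ are $1,0,\frac12,\frac13,\frac38,\frac{11}{30}$. On $[0,1]$ we have $0\le e_1\le e_3\le\cdots\le e_4\le e_2\le e_0$. Also, $\Delta_k$ has sign $(-1)^k$ and
\begin{equation}\label{delta}
\frac{k+1}{(k+2)!}\le|\Delta_k|\le\frac1{(k+1)!}.
\end{equation}

\section{Results}\label{sec:results}

We begin with two formulas for a single slot. We then prove the sufficient condition $\lambda<5/12$ and state the main result.

\subsection{Transmission probabilities on a segment}

The next lemma belongs to the classical theory of the parking problem; see \cite{Evans,Gerin,SV} for this type of argument. We include a proof for completeness.

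\begin{lemma}\label{lem:park}
(i) If node $i$ is occupied, with exactly $a$ consecutive occupied nodes to its left and $b$ to its right, then
$$
\mu_i(s)=\mu(a,b):=\int_0^1e_a(u)e_b(u)\,du.
$$
(ii) If the run of occupied nodes ending at $i$ has length $a\ge0$, and the run starting at $i+1$ has length $b\ge0$, then $h_i(s)=E_aE_b$.
\end{lemma}

{\bf Proof.} Examine the nodes at independent uniform times $T_i\in[0,1]$. In an isolated occupied segment $1,\ldots,k$, let $l$ be the largest index with $T_1>\cdots>T_l$. Node $l$ transmits, node $l-1$ does not, and so on. Hence node $1$ transmits if and only if $l$ is odd. Since $\P(T_1\le u,\,l\ge i)=u^i/i!$ for $1\le i\le k$, node $1$ has not started transmitting by time $u$ with probability $e_k(u)$.

Before time $T_i$ the two sides of node $i$ evolve as independent isolated segments, which gives (i). For (ii), delete the link between $i$ and $i+1$. This changes nothing until one of the two nodes transmits, so it does not change the event that neither does. \qed

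In an occupied segment of length $n\ge2$, exactly one of the first two nodes transmits. The second does so with probability $E_n$. Integration gives $\mu(0,2)=2/3$, $\mu(3,3)=179/420$ and $\mu(2,4)=377/840<9/20$.

\subsection{Stability in the case $\lambda<5/12$}

In this subsection the vectors $\xi(n)=(\xi_i(n))$ are i.i.d., but their coordinates may be dependent. The chain may then be reducible, and stability means that some finite set has finite mean hitting and return times. For independent coordinates this is the usual notion.

\begin{theorem}\label{thm:512}
(i) If $\E\xi_i(n)=\lambda<5/12$ for all $i$, the line is stable for every $N$.

(ii) Let $N=4$ and $5/12<\lambda\le1/2$. In each slot let all four nodes receive $B$ packets with probability $\lambda/B$, and let none receive any otherwise. If $B$ is large enough, then from some initial states $Q_2(n),Q_3(n)\to\infty$ with positive probability.
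\end{theorem}

{\bf Proof.} (i) We claim that
\begin{equation}\label{141}
\mu_{i-1}(s)+4\mu_i(s)+\mu_{i+1}(s)\ge5/2\qquad\text{whenever }s_i=1.
\end{equation}
With $a,b$ as in Lemma~\ref{lem:park}(i), the left-hand side equals $2+F$, where
$$
F=2\mu(a,b)-E_aE_{b+1}-E_{a+1}E_b.
$$
We may assume $a\le b$. If $a=0$, then $F=2-3E_{b+1}\ge1/2$. If $a=1$, then $F=2E_{b+2}-E_b/2$. This equals $2/3$ for $b=1$ and $1/2$ for $b=2$, and is at least $11/15-3/16>1/2$ for $b\ge3$. If $a\ge2$, then $E_aE_{b+1}+E_{a+1}E_b$ equals $1/3$ for $b=2$ and is at most $\frac56\cdot\frac38<\frac13$ for $b\ge3$. Hence $F\ge2\mu(3,3)-1/3>1/2$, and \eqref{141} holds.

Let $A$ be the positive definite tridiagonal matrix with $4$ on the diagonal and $1$ next to it, and let $V(x)=(x^TAx)^{1/2}$. For $x\ne0$,
$$
V(x+u)-V(x)\le\frac{x^TAu}{V(x)}+\min\Big\{2V(u),\frac{V(u)^2}{2V(x)}\Big\}.
$$
Take $x=Q(0)$ and $u=\xi(0)-d(0)$. By \eqref{141}, $\E(x^TAu\mid x)\le(6\lambda-5/2)\sum_ix_i$. The expectation of the minimum tends to $0$ as $V(x)\to\infty$, by dominated convergence. So the drift of $V$ is below a negative constant outside a finite set, and Foster's criterion applies.

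(ii) First keep nodes $2$ and $3$ permanently occupied. A non-empty end node then transmits with probability $5/8$ if the other end node is non-empty, and $2/3$ otherwise. Both numbers exceed $\lambda$ and the jumps are bounded, so $(Q_1,Q_4)$ has a unique stationary law, with finite second moments. Let $\pi_k$ be the stationary probability that exactly $k$ end nodes are occupied. Then $2\lambda=\frac54\pi_2+\frac23\pi_1$. By Lemma~\ref{lem:park}(ii) and symmetry, each middle node has throughput
\begin{equation}\label{middle}
\frac12\Big(1-\frac{\pi_2}4\Big)=\frac12-\frac\lambda5+\frac{\pi_1}{15}.
\end{equation}

The difference $U=Q_1-Q_4$ has jumps of size at most $1$. Its drift is $-\frac23\operatorname{sgn}U$ on the event $H$ that exactly one end node is occupied, and $0$ otherwise. Stationarity of $U^2$ therefore gives $\E(|U|;H)\le3/4$. Balancing the crossings between levels $k-1$ and $k\ge1$ gives $\frac58(1-\lambda/B)\P(Q_1=k)\le\lambda/B$, so $\P(Q_1=k)\le2/B$. Hence $\pi_1\le3/(4K)+4K/B$ for every integer $K\ge1$, and $\pi_1\to0$ as $B\to\infty$.

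As $\lambda>5/12$, the throughput \eqref{middle} is less than $\lambda$ for large $B$. The net inputs to nodes $2$ and $3$ then tend to $+\infty$ a.s. If these two queues start high enough, then with positive probability they never empty, and the original system agrees with the modified one forever. \qed

\subsection{Main result}

We return to independent arrivals, and assume that
\begin{equation}\label{A}\tag{A}
\P(\xi\ge1)\ge0.35\qquad\text{and}\qquad\E\min(\xi,2)\ge0.42.
\end{equation}
For $\lambda$ near $c$, this says that the traffic is not too bursty.

\begin{theorem}\label{thm:main}
There are absolute constants $\varepsilon>0$ and $N_0$ such that the line is unstable whenever $N\ge N_0$, $\xi$ satisfies \eqref{A} and $\lambda\ge c-\varepsilon$.
\end{theorem}

Condition \eqref{A} holds for Bernoulli arrivals with $\lambda\ge0.42$. For Poisson arrivals it reads $e^{-\lambda}\le0.65$ and $(2+\lambda)e^{-\lambda}\le1.58$, which hold for $\lambda\ge0.431$. Taking $\varepsilon\le10^{-3}$, we obtain the following.

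\begin{corollary}
With Bernoulli or Poisson arrivals, every line with $N\ge N_0$ nodes is stable for $\lambda<5/12$ and unstable for $\lambda\ge c-\varepsilon$.
\end{corollary}

\section{Proof of the main result}\label{sec:proof}

\subsection{Empty nodes in the stationary regime}

Suppose that \eqref{A} holds and that $Q$ is stationary. The increment $Q_i(1)-Q_i(0)$ is integrable, so it has mean zero. Hence $\E d_i=\lambda$ for $1\le i\le N$, and
\begin{equation}\label{balance}
\E h_i(s)=1-2\lambda,\qquad 1\le i<N.
\end{equation}
In particular $\lambda\le1/2$. Writing $q=\P(\xi=0)$, $p=1-q$ and $r=\P(\xi=1)$, we have
\begin{equation}\label{qr}
0.5\le q\le0.65,\qquad r\le p,\qquad r\le1.58-2q.
\end{equation}

The {\em gap} of an empty node $j\ge1$ is the number of consecutive occupied nodes to its left. Put
$$
y_j=\P(s_j=0),\qquad w_{j,n}=\P(\text{node $j$ is empty and has gap }n),\quad 0\le n\le j-1.
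$$
Let $Y(n)=Q(n)-d(n)$ be the state between transmissions and arrivals, so that $Q(1)=Y(0)+\xi(0)$.

\begin{lemma}\label{lem:one}
If $n+2\le j\le N$, then $w_{j,n}\le0.65\sum_{k\ge n}w_{j,k}$.
\end{lemma}

{\bf Proof.} Condition on $Y(0)$ and on the arrivals at all nodes except $j-n-1$. This determines whether $j$ is empty with gap at least $n$ at time $1$. The gap can equal $n$ only if $\xi_{j-n-1}(0)=0$. \qed

For gaps of length $1$ we need a stronger bound, which is the key probabilistic estimate.

\begin{lemma}\label{lem:pair}
If $4\le j<N$, then
$$
w_{j,1}\le0.192\,(y_j+y_{j-2})+0.35\,(w_{j+1,0}+w_{j,0}+w_{j-2,0}).
$$
\end{lemma}

{\bf Proof.} Write $L,M,R$ for the nodes $j-2,j-1,j$. Let $v_i=\I\{Y_i(0)=0\}$ and $v_i'=\I\{Y_i(1)=0\}$. Let $\E'$ denote expectation given $Y(0)$ and all $\xi_i(0)$ with $i\ne L,R$. This conditioning fixes the occupancy in slot $1$ of all nodes except $L$ and $R$. Define
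$$
\kappa=\begin{cases}1&\text{if $L-1$, $M$ and $R+1$ are all occupied},\\
3/4&\text{if $M$ is occupied, and $L-1$ or $R+1$ is empty},\\
2/5&\text{if $M$ is empty}.\end{cases}
$$
We claim that
\begin{equation}\label{claim}
X:=\kappa\,\E'v_L'v_R'-\tfrac14\E'(v_L'+v_R')+0.06q\,(v_L+v_R)\le0.283\,v_Lv_R.
\end{equation}

Note that $\E'v_i'\ge qv_i$ for $i=L,R$. This proves \eqref{claim} if $Y_L(0)\ge2$ or $Y_R(0)\ge2$, since then $v_L'v_R'=0$. Next suppose that $M$ is empty, and use $v_L'v_R'\le\min(v_L',v_R')$. If $v_Lv_R=1$, then $X\le0.12q<0.283$. If $v_Lv_R=0$, then $X\le(0.4-0.25-0.19)\E'v_L'v_R'\le0$.

From now on $M$ is occupied and $Y_L(0),Y_R(0)\le1$. Let $\alpha_L$ be the probability that $L$ transmits when it is occupied and $R$ is empty, and $\beta_L$ the probability when both are occupied. Define $\alpha_R,\beta_R$ symmetrically. Let $\gamma$ be the probability that both transmit when both are occupied. By Lemma~\ref{lem:park}, for $i=L,R$,
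\begin{align}
\alpha_i&\le1/2,&\gamma&\le2/3,&\beta_i&\ge\gamma&&\text{always},\label{weak}\\
\alpha_i&\le3/8,&\gamma&\le1/3,&\beta_i&\ge4\gamma/3&&\text{if }\kappa=1.\label{strong}
\end{align}
Indeed, $\alpha_i=E_n$ for some $n\ge2$, with $n\ge3$ if $\kappa=1$, and $\gamma\le\beta_i\le\mu(0,2)$. If $\kappa=1$, let $a,b\ge1$ be the lengths of the occupied runs to the left of $L$ and to the right of $R$. Since $M$ is occupied, the events $\{d_L=1,d_R=0\}$ and $\{d_M=d_R=0\}$ coincide. Thus $\beta_L-\gamma=E_{a+2}E_{b+1}$. For $a=1$ this is at least $1/9$, while $\beta_L\le3/8$. For $a\ge2$ it is at least $11/90$, while $\beta_L\le\mu(2,4)<9/20$. In both cases $\gamma\le1/3$ and $\gamma\le3\beta_L/4$, and the same holds for $R$.

There are three cases, up to symmetry.

\begin{enumerate}
\item $Y_L(0)=Y_R(0)=1$. Here $X=\kappa q^2\gamma-q(\beta_L+\beta_R)/4\le0$, because $\beta_i\ge4\kappa\gamma/3$ and $q\le2/3$.

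\item $Y_L(0)=0$ and $Y_R(0)=1$. Here
$$
\E'v_L'=q+r\beta_L,\qquad\E'v_R'=q(q\alpha_R+p\beta_R),\qquad\E'v_L'v_R'=q(q\alpha_R+r\gamma).
$$
If $\kappa=1$, then \eqref{strong} gives
$$
\frac Xq\le\frac{9q}{32}-0.19+\gamma\Big[r\Big(1-\frac1{3q}\Big)-\frac p3\Big].
$$
By \eqref{qr}, the bracket is at most $0.49r-p/3\le0.441-0.646q$, and the last expression is positive. So $X/q\le0.066q-0.043\le0$.

If $\kappa=3/4$, then \eqref{weak} and $r\le p$ give
$$
X\le\frac{q^2}4-0.19q+\frac\gamma4(3qr-r-qp)\le\frac{q^2}4-0.19q+\frac{(2q-1)p}6=-\frac{q^2}{12}+0.31q-\frac16.
$$
This is increasing on $[0.5,0.65]$ and equals $-0.000375$ at $q=0.65$.

\item $Y_L(0)=Y_R(0)=0$. Here
$$
\E'v_i'=q+r(q\alpha_i+p\beta_i),\qquad\E'v_L'v_R'=q^2+qr(\alpha_L+\alpha_R)+r^2\gamma.
$$
If $\kappa=1$, then
$$
X\le q^2-0.38q+\tfrac9{16}qr+\tfrac13r\big(r-\tfrac23p\big)^+.
$$
The right-hand side increases with $r$. At $r=1.58-2q$ it is a convex quadratic in $q\in[0.5,0.65]$, whose values at the endpoints are less than $0.271$ and $0.2823$.

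If $\kappa=3/4$, then
$$
X\le\tfrac34q^2-0.38q+\tfrac12qp+\tfrac16p^2\le0.07+\tfrac18+\tfrac1{24}<0.283.
$$
\end{enumerate}
This proves \eqref{claim}.

A node that is empty in slot $1$ has $v_i'=1$. Hence
$$
(1-\kappa)v_L'v_R'\le\tfrac14(v_{L-1}'v_L'+v_R'v_{R+1}')+0.6\,v_L'v_M'v_R'.
$$
Take expectations in \eqref{claim}. Since $v$ and $v'$ have the same law,
$$
0.717\,\E v_Lv_R\le(0.25-0.06q)\,\E(v_L+v_R)+\tfrac14\E(v_{L-1}v_L+v_Rv_{R+1})+0.6\,\E v_Lv_Mv_R.
$$
For any set $S$ of nodes, $\P(s_i=0\text{ for all }i\in S)=q^{|S|}\,\E\prod_{i\in S}v_i$. In particular, $w_{j,1}=q^2\E v_Lv_R-q^3\E v_Lv_Mv_R$ and $q^2\E v_Lv_Mv_R\le w_{j,0}$. Therefore
$$
w_{j,1}\le\frac{q(0.25-0.06q)}{0.717}(y_j+y_{j-2})+\frac{0.25}{0.717}(w_{j+1,0}+w_{j-2,0})+\Big(\frac{0.6}{0.717}-q\Big)w_{j,0}.
$$
By \eqref{qr}, the three coefficients are at most $0.192$, $0.35$ and $0.35$. \qed

\subsection{The weighted cost of an empty node}

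Now let $s$ be any occupancy state of the half-line $\{1,2,\ldots\}$, with $s_0=0$. Define $h_i(s)$ by the formula in Lemma~\ref{lem:park}(ii), allowing $b=\infty$. Far from all empty nodes, $h_i$ is close to $e^{-2}=1-2c$. We divide the excess over this value among the empty nodes.

For positive weights $(\phi_i)_{i\ge0}$ of at most exponential growth, put
$$
\tau_j=e^{-1}\sum_{k\ge0}\Delta_k\phi_{j+k},\qquad
\Gamma_{j,n}=\sum_{k=0}^n\phi_{j-1-k}(E_kE_{n-k}-e^{-2})+\tau_j-\tau_{j-n-1}.
$$
Let $n(j)$ denote the gap of $j$. If $\phi$ is summable, or if $s$ has finitely many empty nodes, then
\begin{equation}\label{tele}
\sum_{i\ge0}\phi_i(h_i-e^{-2})=\tau_0+\sum_{j\ge1:\,s_j=0}\Gamma_{j,n(j)}.
\end{equation}
Indeed, the sum in $\Gamma_{j,n(j)}$ accounts for the links between $j$ and the preceding empty node, and the terms $\tau$ telescope. If there is a last empty node $\ell\ge0$, the links beyond it contribute exactly $\tau_\ell$. If there is none, we use $\tau_j\to0$.

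Since $E_kE_{n-k}-e^{-2}=\Delta_kE_{n-k}+e^{-1}\Delta_{n-k}$, we can also write
\begin{equation}\label{local}
\Gamma_{j,n}=\sum_{k=0}^n\Delta_kE_{n-k}\,\phi_{j-1-k}+e^{-1}\sum_{k\ge1}(\Delta_{k-1}-\Delta_{n+k})\,\phi_{j-1+k}.
\end{equation}
By \eqref{delta}, the coefficient of $\phi_{j-1\pm k}$ is at most $1/k!$ in absolute value, for every $n$.

For exponential weights $\phi_i=z^i$ we have $\tau_j=z^jf(z)$, where
$$
f(z)=e^{-1}\sum_{k\ge0}\Delta_kz^k=\frac{e^{-2}-e^{-1-z}}{z-1}>0,\qquad f(1)=e^{-2}.
$$
Substituting this into the definition of $\Gamma_{j,n}$ gives
\begin{equation}\label{G}
\Gamma_{j,n}=z^{j-1}G_n(1/z),\qquad\text{where}\quad G_n(x)=\sum_{k=0}^nx^k\big(E_kE_{n-k}-e^{-1-1/x}\big).
\end{equation}
The next lemma, proved in the Appendix, shows that only gaps of length $1$ have negative cost. Put $\delta=0.0003$ and, with $t=1-x$,
$$
m(x)=0.17+0.25t,\qquad\Lambda(x)=0.4407-0.15t.
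$$

\begin{lemma}\label{lem:G}
(i) If $0<x\le0.63$, then $G_1\ge-0.123$, and $G_n\ge0.23$ for all $n\ne1$.

(ii) If $0.625\le x\le1$, then
$$
G_0\ge0.864,\qquad G_1\ge m-\Lambda,\qquad G_3\ge0.125+0.32t,
$$
and $G_n\ge0.254+0.13t$ for all other $n$. Moreover,
\begin{equation}\label{margins}
m-0.192(1+x^{-2})\Lambda\ge\delta,\qquad0.864-m-0.35(x+1+x^{-2})\Lambda\ge0.
\end{equation}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose that the theorem is false. Then there is a sequence of stationary systems satisfying \eqref{A}, whose lengths tend to infinity and whose arrival rates converge to some $\lambda\in[c,1/2]$. Along a subsequence, their occupancy states converge in law in the compact space $\{0,1\}^{\mathbb N}$. From now on $s$, $y_j$ and $w_{j,n}$ refer to the limit.

Each $h_i$ is continuous in the product topology, so \eqref{balance} gives
\begin{equation}\label{limbal}
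\E h_i=1-2\lambda\le e^{-2}\qquad\text{for all }i\ge1.
\end{equation}
Each inequality in Lemmas~\ref{lem:one} and~\ref{lem:pair} involves finitely many nodes, so it also passes to the limit.

Let $S_j(x)=\sum_nw_{j,n}G_n(x)$. For $j\ge3$ and $x\le0.63$, Lemmas~\ref{lem:one} and~\ref{lem:G}(i) give
\begin{equation}\label{S1}
S_j(x)\ge(0.35\cdot0.23-0.65\cdot0.123)\,y_j\ge\delta y_j.
\end{equation}
Now let $j\ge5$ and $0.625\le x\le1$. Since $w_{j,3}\le0.65\sum_{n\ge2}w_{j,n}$, the average cost of the gaps $n\ge2$ is at least $0.65(0.125+0.32t)+0.35(0.254+0.13t)\ge m$. Hence $S_j(x)\ge my_j+(0.864-m)w_{j,0}-\Lambda w_{j,1}$, and by Lemma~\ref{lem:pair}
\begin{multline}\label{S2}
S_j(x)\ge my_j-0.192\Lambda\,(y_j+y_{j-2})\\
+(0.864-m)\,w_{j,0}-0.35\Lambda\,(w_{j+1,0}+w_{j,0}+w_{j-2,0}).
\end{multline}
We obtain a contradiction in three steps.

\begin{enumerate}
\item {\em For every $z\ge2$ we have $\sum_jz^jy_j<\infty$.}

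We use weights that grow like $z^i$ up to an index $K\ge5$, and then bend slowly into a summable sequence. For $0<\eta<1/2$ put
$$
\rho_i=\max\{z-\eta(i-K)^+,\,1-\eta\},\qquad\phi_0=1,\quad\phi_{i+1}=\rho_i\phi_i,\qquad x_j=\min\{1,1/\rho_j\}.
$$
Below, $z$ is fixed, and $o(1)$ denotes a quantity that tends to $0$ as $\eta\to0$, uniformly in $K$, $j$ and $n$. For each fixed integer $k$, we have $\phi_{j-1+k}/\phi_{j-1}=x_j^{-k}+o(1)$ whenever $j-1+k\ge0$. Both the ratio and $x_j^{-k}$ are at most $z^{|k|}$. The factorial bound on the coefficients in \eqref{local} therefore gives
$$
\Gamma_{j,n}=\phi_{j-1}\big(G_n(x_j)+o(1)\big),\qquad|\Gamma_{j,n}|\le2e^z\phi_{j-1}.
$$
Take expectations in \eqref{tele}. By \eqref{limbal}, the left-hand side has mean at most $1$. The term $\tau_0$ and the terms with $j=1,2$ are bounded in terms of $z$ alone. Thus
\begin{equation}\label{upper}
\sum_{j\ge3}\phi_{j-1}\big(S_j(x_j)+o(1)y_j\big)\le C_z,
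\end{equation}
where $C_z$ depends on neither $K$ nor $\eta$.

Let $\chi:[0,1]\to[0,1]$ be continuous, equal to $0$ on $[0,0.625]$ and to $1$ on $[0.63,1]$. Write $\chi_j,m_j,\Lambda_j$ for the values at $x_j$, and note that $\chi_j=0$ for $j\le K$. Bound $S_j(x_j)$ from below by $1-\chi_j$ times \eqref{S1} plus $\chi_j$ times \eqref{S2}, and collect terms. The quantity $y_j$ appears in the bounds with indices $j$ and $j+2$, and $w_{j,0}$ in those with indices $j-1$, $j$ and $j+2$. As $\chi\Lambda$ is uniformly continuous, the total coefficients of $y_j$ and $w_{j,0}$, divided by $\phi_{j-1}$, are respectively
\begin{gather*}
(1-\chi_j)\delta+\chi_j\big[m_j-0.192(1+x_j^{-2})\Lambda_j\big]+o(1),\\
\chi_j\big[0.864-m_j-0.35(x_j+1+x_j^{-2})\Lambda_j\big]+o(1).
\end{gather*}
We now use \eqref{margins} and $w_{j,0}\le y_j$. For small enough $\eta$, the left-hand side of \eqref{upper} is at least $\frac\delta2\sum_{j\ge3}\phi_{j-1}y_j$. Hence $\sum_{j=3}^Kz^{j-1}y_j\le2C_z/\delta$ for every $K$.

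\item {\em We have $y_j=0$ for all $j\ge3$.}

By Step 1 there is a.s.\ a last empty node $\ell\ge0$, and $\E z^\ell<\infty$ for every $z\ge2$. Since $\sum_iz^i|h_i-e^{-2}|\le(1+e^z)z^\ell$, we may take expectations term by term in \eqref{tele} with $\phi_i=z^i$. By \eqref{G} and \eqref{limbal},
$$
f(z)+\sum_{j\ge1}z^{j-1}S_j(1/z)\le1.
$$
Here $f(z)>0$ and $S_1(1/z)\ge0$. Also
$$
zS_2(1/z)\ge zG_1(1/z)=-(1+z)e^{-1-z}\ge-1.
$$
So \eqref{S1} gives $\delta\sum_{j\ge3}z^{j-1}y_j\le2$. This bound does not depend on $z$, and we let $z\to\infty$.

\item {\em The throughputs cannot all be equal.}

By Step 2, $\ell\le2$ a.s. Put $p_k=\P(\ell=k)$. For every $i\ge2$, \eqref{limbal} reads
$$
e^{-1}(p_0E_i+p_1E_{i-1}+p_2E_{i-2})=1-2\lambda.
$$
Subtract the equation for $i-1$ from the one for $i$, and multiply by $(-1)^i\,i!\,e$. This gives
$$
p_0-ip_1+i(i-1)p_2=0\qquad\text{for all }i\ge3.
$$
A polynomial with infinitely many roots is zero, so $p_0=p_1=p_2=0$. This contradicts $p_0+p_1+p_2=1$. \qed
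\end{enumerate}

\section{Conclusions and further work}\label{sec:concl}

The constant $2/5$ in the stability theorem of \cite{SS} for the line can be replaced by $5/12$. It cannot be replaced by the parking constant, or by any sequence that tends to the parking constant as $N\to\infty$. This obstruction is already present for Bernoulli and Poisson arrivals.

We have not found the exact threshold, and our compactness argument gives no values for $\varepsilon$ and $N_0$. A non-rigorous calculation, which treats nodes $5,6,\ldots$ as saturated, suggests that the loss is of order $10^{-4}$ and that the bottleneck is the third or fourth node. We therefore expect the true threshold to be much closer to $c$ than to $5/12$.

Condition \eqref{A} enters only through Lemmas~\ref{lem:one} and~\ref{lem:pair}. We conjecture that it can be dropped. For very bursty arrivals, those lemmas would have to be replaced by estimates over many slots. It is also open whether the unstable chains in Theorem~\ref{thm:main} are transient.

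\section*{Appendix}

{\bf Proof of Lemma~\ref{lem:G}.} Put $\sigma=e^{-1-1/x}$ and $g(x)=(1+x)\sigma=-G_1(x)$. The function $g$ is increasing, and it is convex on $(0,1]$ because $g''(x)=\sigma(1-x)/x^4$.

(i) We have $g(x)\le g(0.63)<0.123$. Also $\sigma\le4e^{-3}x^2\le x^2/5$, so $\sigma\sum_{k\ge0}x^k\le0.55x^2$. Hence, for $x\le0.63$,
\begin{align*}
G_0,\,G_2&\ge\tfrac12-0.55x^2>0.28,\\
G_3&\ge\tfrac13(1+x^3)-\tfrac15(x^2+x^3+x^4+x^5)\ge\tfrac13-\tfrac15(x^2+x^5)>0.23,\\
G_4&\ge\tfrac38+\tfrac14x^2-0.55x^2>0.25,\\
G_n&\ge\tfrac{11}{30}+\tfrac16x^2+\tfrac19x^3-0.55x^2>0.24\qquad(n\ge5).
\end{align*}
In each line the last polynomial is decreasing on $(0,0.63]$, so it suffices to evaluate it at $0.63$.

(ii) Here $0\le t\le3/8$. Clearly $G_0\ge1-e^{-2}>0.864$. Since $g(1)<0.2707$ and $g(5/8)<0.1207$, convexity gives
$$
g\le0.2707-0.4t=\Lambda-m.
$$
Inserting this bound and expanding in $t$, we obtain
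\begin{align*}
G_3&=\tfrac13(1+x^3)-(1+x^2)g\\
&\ge0.1252+0.3414t-0.0707t^2+0.0666t^3\ge0.125+0.32t,\\
G_5&=\tfrac{11}{30}(1+x^5)+\tfrac16(x^2+x^3)-(1+x^2+x^4)g\\
&\ge0.2545+0.1575t+0.038t^2+0.049t^3-0.038t^4\ge0.254+0.13t.
\end{align*}
For $G_3$ we used that $0.0214-0.0707t+0.0666t^2$ has no real roots.

For the remaining $n$, formula \eqref{local} with $\phi_i=x^{-i}$ gives
\begin{equation}\label{diff}
G_n-G_\infty=\sum_{k=0}^n\Delta_k\Delta_{n-k}x^k-e^{-1}\sum_{k\ge1}\Delta_{n+k}(x^{n+k}+x^{-k}),
\end{equation}
where $G_\infty=f(x)+f(1/x)/x$. By convexity of the exponential,
\begin{align*}
G_\infty=\frac{e^{-1-x}-e^{-1-1/x}}{1-x}&\ge\Big(1+\frac1x\Big)e^{-1-(x+1/x)/2}\ge e^{-2}\Big(2+\frac tx\Big)\Big(1-\frac{t^2}{2x}\Big)\\
&=e^{-2}\Big(2+t-\frac{t^3}{2x^2}\Big)\ge e^{-2}(2+0.82t)\ge0.27+0.11t,
\end{align*}
with $x=1$ covered by continuity. By \eqref{delta} and $1/x\le1.6$, the infinite series in \eqref{diff} alternates with decreasing terms. For even $n\ge2$, it follows that the right-hand side of \eqref{diff} is positive. For odd $n\ge7$, its absolute value is at most
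$$
\frac{2^{n+2}-2}{(n+2)!}+\frac{2.6\,e^{-1}}{(n+2)!}\le\frac{2^9}{9!}<0.002.
$$
In both cases $G_n\ge0.268+0.11t\ge0.254+0.13t$.

It remains to check \eqref{margins}. We have exactly
$$
x^2\big[m-0.192(1+x^{-2})\Lambda\big]=0.0007712+0.1368288\,t-0.4722144\,t^2+0.2788\,t^3.
$$
This polynomial is concave on $[0,3/8]$ and exceeds $0.0003$ at both endpoints, which proves the first inequality. Finally, $0.35(x+1+x^{-2})\le1.5$ and $0.864-m-1.5\Lambda=0.03295-0.025t>0$, which proves the second. \qed

\end{document}
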